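# The time lost by treating bridges as highways in dynamic networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a dynamic network, the capacity of a bridge limits the total flow that is on it at one time. Melkonian proposed a heuristic for such networks: divide the capacity of each bridge by its transit time, and use the result as a bound on the inflow rate. We determine how much time this heuristic can lose, for one divisible commodity in discrete time. If there are $n$ nodes and no bridge has transit time above $\tau$, the loss is at most $\tau(2+\frac1\pi\ln n)$, whatever the capacities, supplies and demands. The constant $1/\pi$ is best possible when $n\to\infty$ and $\tau\ge(\ln n)^7$. For all $n,\tau\ge2$ the worst loss has order $\tau\min\{\tau,\ln n\}$. For mixed networks of unrestricted size with a given finite set of bridge lengths, we express the worst loss exactly as the least degree of a certain polynomial.

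## 1. Introduction

We study directed networks in which every arc $e$ has a capacity $u_e$ and an integral transit time, or *length*, $\tau_e$. On a *highway arc*, at most $u_e$ units may enter in each time step. On a *bridge*, at most $u_e$ units may be travelling at once. A *mixed network* may contain arcs of both kinds. Given supplies at the sources and demands at the sinks, we want to complete the transshipment as early as possible. Flow is divisible throughout the paper.

Highway networks are well understood. Ford and Fulkerson [5] solved the case of one source and one sink, and Hoppe and Tardos [7] gave a polynomial-time algorithm for any number of terminals. Bridges were introduced by Melkonian [10], who proved weak NP-hardness and gave a linear program of pseudopolynomial size. Dressler and Skutella [2] found an approximation scheme that may exceed both the time horizon and the capacities by a factor $1+\varepsilon$. Hamacher and Kinscherff [6] studied integral flows and proved strong NP-hardness for them.

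In Section 5.1 of [10], Melkonian suggested replacing every bridge by a highway arc of the same length and of capacity $u_e/\tau_e$. We call the result the *reduced network*. Its flows are feasible in the original network, and a quickest one can be found by the algorithm of [7]. He noted that the reduced problem may be infeasible for a horizon at which the original problem is feasible.

We ask how much additional time the reduced network needs. Let $T_B$ and $T_H$ be the least feasible horizons of the original and the reduced network, and call $T_H-T_B$ the *loss*. It is the time that can be saved by sending flow over the bridges in bursts rather than at a bounded rate. We know of no earlier study of this quantity.

Let there be $n$ nodes, and let every bridge have length at most $\tau$. We prove the following.

* The loss is at most $\tau(2+\frac1\pi\ln n)$ (Theorem 1). Thus the heuristic is a polynomial-time algorithm that respects all capacities exactly and has an additive error independent of the horizon. With a million nodes, the error is below $6.4\tau$.
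* For large $n$ and $\tau\ge(\ln n)^7$, the loss can be as large as $\frac\tau\pi(\ln n-15\ln\ln n)$ (Theorem 3). For all $n,\tau\geq2$, the worst loss is $\Theta(\tau\min\{\tau,\ln n\})$ (Theorem 4). Both lower bounds use one source and one sink.
* Over mixed networks of any size with bridge lengths in a finite set $S$, the worst loss is the least degree of a nonzero polynomial that, for every $a\in S$, equals $1+z+\dots+z^{a-1}$ times a polynomial with nonnegative coefficients (Theorem 2).

Several of our tools come from elsewhere. Averaging a dynamic flow over time is used by Fleischer and Skutella [4] and in [2]. Our averaging weights are a modification of Dolph's Chebyshev weights [1]. The polynomials in Theorem 2 are discrete functions that tile with several arithmetic progressions at once. Such functions are studied by Kolountzakis and Papageorgiou [8] and by Etkind and Lev [3]. The lower bounds exploit the fact that a signal with no low frequencies can stay positive on a long interval, a phenomenon studied by Logan [9].

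Section 2 fixes the model and explains what makes the loss difficult to bound. Section 3 proves the upper bound. Section 4 constructs networks with large loss, and Section 5 uses them to show that the upper bound is tight.

## 2. Difficulties of bounding the loss

We use the discrete model of [10]. Bridges have length at least 1. No arc enters a source or leaves a sink, and terminal $v$ has supply or demand $d_v$. Put $w_e=\tau_e$ for a bridge and $w_e=1$ for a highway arc.

A *flow with horizon $T$* specifies the amount $x_e(k)\ge0$ entering each arc $e$ at each integer time $k$. This amount is zero unless $0\le k\le T-\tau_e$. The flow meets all supplies and demands, and inflow equals outflow at every non-terminal node at every time. It is *feasible* if

$$\sum_{k=j}^{j+w_e-1}x_e(k)\le u_e\qquad\text{for all arcs } e \text{ and all integers } j. \tag{1}$$

In the reduced network, (1) is replaced by $x_e(k)\le c_e$, where $c_e=u_e/w_e$. We consider only instances that are feasible for some horizon.

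Our upper bounds also hold against flows that may wait at intermediate nodes. Let $T_W$ be the least horizon of such a flow satisfying (1). Then $T_W\le T_B\le T_H$.

A single bridge of length $\tau$, with demand equal to its capacity, has $T_B=\tau$ and $T_H=2\tau-1$. One might expect this loss of $\tau-1$ to be the worst possible. However, bridges of different lengths can cause more.

**Example.** A *round* consists of two stages in series. The first is a bridge of length 2 in parallel with a highway arc of length 3. The second is a bridge of length 3 in parallel with a highway arc of length 4. Bridges have capacity 1 and highway arcs have capacity 11. Put 13 rounds in series, and send 11 units from one end to the other.

Let all units start at time 0. Unit $i$ takes the short bridge in round $i$, the long bridge in round $i+1$, the short bridge in round $i+2$, and highway arcs elsewhere. Two units that share a bridge share a short one, and enter it two steps apart. So the flow is feasible, and everything arrives at time 88.

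An observer who starts at time 0 and uses only highway arcs arrives at time 91. To get ahead of the observer, flow must enter a bridge at the moment when the observer passes its tail. In the reduced network at most $13(\frac12+\frac13)<11$ units can do so. Hence the loss is at least 3, although $\tau-1=2$.

To bound the loss, we average delayed copies of a flow. We identify a sequence $K(0),\dots,K(L)$, extended by zeros, with the polynomial $\widehat K(z)=\sum_jK(j)z^j$. We call $K$ a *kernel* if its entries are nonnegative and sum to 1. If $x$ is a flow with horizon $T$ and $K$ is a kernel of degree $L$, then

$$(K*x)_e(k)=\sum_jK(j)\,x_e(k-j)$$

is a flow with horizon $T+L$. It respects the capacities of the highway arcs if $x$ does.

Write $[a]=1+z+\dots+z^{a-1}$. For a finite nonempty set $S$ of positive integers, let $\delta(S)$ be the least degree of a kernel $K$ such that

$$\text{for each } a\in S,\quad \widehat K=[a]\,Q_a\ \text{ for a polynomial } Q_a \text{ with nonnegative coefficients.} \tag{2}$$

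If $a$ divides $a'$, then $[a']/[a]$ has nonnegative coefficients. The normalized product of the $[a]$ with $\tau/2<a\le\tau$ therefore shows that

$$\delta(\{1,\dots,\tau\})\le\sum_{\tau/2<a\le\tau}(a-1)\le\tau^2/2. \tag{3}$$

**Lemma 1.** *If all bridge lengths lie in $S$, then $T_H\le T_W+\delta(S)$.*

**Proof.** Let $x$ attain $T_W$, and let $K$ of degree $\delta(S)$ satisfy (2). Then $Q_a(1)=1/a$. On a bridge $e$ of length $a$, each value $(K*x)_e(k)$ is a nonnegative combination of left-hand sides of (1), with total weight $1/a$. So it is at most $c_e$. Thus $K*x$ respects the reduced capacities. Waiting does not shorten a quickest transshipment in a highway network [7]; this is also the case $\sigma=0$ of Lemma 4 below. ∎

Section 4 shows that Lemma 1 cannot be improved for networks of unrestricted size. A better bound has to use the size of the network, and a kernel that satisfies the reduced capacities only approximately.

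## 3. Bounding the loss by Chebyshev polynomials

We construct a short kernel that leaves only very small bursts on each bridge. We then show that very small bursts save little time.

A sequence is *unimodal* if it is nondecreasing up to some index and nonincreasing from that index on.

**Lemma 2.** *Let $F:\mathbb Z\to\mathbb R_{\ge0}$ be unimodal with finite support. Let $x\geq 0$ be a sequence in which any $w$ consecutive entries sum to at most $u$. Then*

$$\sum_kx(k)F(k)\le u\,\max_{r\in\mathbb Z}\sum_{j\in\mathbb Z}F(r+jw).$$

**Proof.** Restrict $x$ to the support of $F$. The constraints on $x$ form an interval matrix, which is totally unimodular. So the left side is maximized by $u$ times the indicator of a set $k_1<\dots<k_p$ whose gaps are at least $w$.

Let $F$ attain its maximum at $m$. After adding distant points, we may assume $k_i\le m<k_{i+1}$ for some $i$. Put $r=\max\{k_i,m-w\}$, so that $k_i\le r\le m\le r+w\le k_{i+1}$. For every $j$, the point $r+(j-i)w$ lies between $k_j$ and $m$. Hence $F(k_j)\le F(r+(j-i)w)$, and the lemma follows by summing. ∎

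Let $C_j$ and $U_j$ be the Chebyshev polynomials, defined by $C_j(\cos\theta)=\cos j\theta$ and $U_j(\cos\theta)=\sin((j+1)\theta)/\sin\theta$. Fix integers $\tau\ge3$ and $b\ge1$, and put

$$\rho=\frac1{\cos(\pi/\tau)},\qquad M=\Big\lceil\frac\tau\pi\ln(6b)\Big\rceil,\qquad L=M+\tau-1.$$

Define

$$P(t)=\big(C_M(\rho t)-C_M(t)\big)\,U_{\tau-1}(t),\qquad \widehat K(e^{i\theta})=e^{iL\theta/2}\,\frac{P(\cos(\theta/2))}{P(1)}. \tag{4}$$

**Lemma 3.** *Formula (4) defines a kernel $K$ of degree $L$. Let $w\le\tau$, and let $x\ge0$ be a sequence in which any $w$ consecutive entries sum to at most $cw$. Then, for every $\ell\geq1$, any $\ell$ consecutive entries of $K*x$ sum to at most $c\,(\ell+\frac{\tau}{3b})$.*

**Proof.** *Shape of $K$.* Let $\mathcal U$ be the cone of nonnegative combinations of the $U_j$. It contains $t=U_1/2$. It is closed under products and differentiation, because

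$$U_iU_j=U_{i+j}+U_{i+j-2}+\dots+U_{|i-j|},\qquad U_j'=2jU_{j-1}+2(j-2)U_{j-3}+\cdots.$$

So $\mathcal U$ is closed under the operator $\mathcal D=t\frac d{dt}$, which does not raise degrees. For $r\ge1$, it is then also closed under the map $f(t)\mapsto f(rt)=\exp((\ln r)\mathcal D)f(t)$. Since

$$C_M(\rho t)-C_M(t)=\int_1^\rho Mt\,U_{M-1}(rt)\,dr,$$

we get $P\in\mathcal U$. By parity, $P$ is a nonnegative combination of the $U_{L-2j}$. Now

$$e^{iL\theta/2}\,U_{L-2j}(\cos(\theta/2))=\sum_{k=j}^{L-j}e^{ik\theta}.$$

So $K$ is a nonnegative combination of indicators of intervals with a common centre, and $\widehat K(1)=1$. In particular, $K$ is a kernel. The same argument applied to $PU_{\ell-1}$ shows that the sequence $F$ with $\widehat F=[\ell]\widehat K$ is unimodal.

*Size of $\widehat K$.* Write $\rho=\cosh\beta$. Then $\beta=\int_0^{\pi/\tau}\sec s\,ds\ge\pi/\tau$, and so

$$P(1)=\tau(\cosh M\beta-1)\ge\tau(3b-1)\ge2b\tau.$$

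For $2\pi/\tau\le\theta\le2\pi-2\pi/\tau$ we have $|\rho\cos(\theta/2)|\le1$. Hence $|P(\cos(\theta/2))|\le2/\sin(\theta/2)$. The modulus of $[\ell]$ at $e^{i\theta}$ is at most $1/\sin(\theta/2)$. For these $\theta$, therefore,

$$|\widehat F(e^{i\theta})|\le\frac1{b\tau\sin^2(\theta/2)}. \tag{5}$$

*The estimate.* The sum of the $\ell$ entries of $K*x$ ending at position $m$ is $\sum_kx(m-k)F(k)$. By Lemma 2 it is at most $cw\max_r\sum_jF(r+jw)$. Let $\omega=e^{2\pi i/w}$. Since $w\le\tau$, inequality (5) applies to $\omega,\dots,\omega^{w-1}$. Thus

$$w\sum_jF(r+jw)=\sum_{h=0}^{w-1}\omega^{-hr}\widehat F(\omega^h)\le\ell+\frac1{b\tau}\sum_{h=1}^{w-1}\frac1{\sin^2(\pi h/w)}=\ell+\frac{w^2-1}{3b\tau}\le\ell+\frac\tau{3b}.\qquad∎$$

We need two known facts about the reduced network. For a set $A$ of terminals, let $d(A)$ be the supply in $A$ minus the demand in $A$. Let $X$ be the set of sources in $A$, and $Z$ the set of sinks outside $A$. Let $H_A(T)$ be the largest amount that can be sent from $X$ to $Z$ with horizon $T$, when supplies and demands are ignored.

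First, horizon $T$ is feasible if and only if $d(A)\le H_A(T)$ for all $A$. This is Klinz's criterion (see [7]), which is the max-flow min-cut theorem in the time-expanded network. Second, by [5],

$$H_A(T)=\max_y\Big((T+1)|y|-\sum_e\tau_ey_e\Big), \tag{6}$$

where $y$ ranges over the static flows from $X$ to $Z$ with $0\le y_e\le c_e$, and $|y|$ is the value of $y$. Both facts hold for flows without waiting.

**Lemma 4.** *Let every simple path from a source to a sink contain at most $b$ bridges, and let $\sigma\geq0$. Suppose that there is a flow with horizon $T$, possibly with waiting, such that for every $\ell\geq 1$ the amount entering $e$ in any $\ell$ consecutive steps is at most $c_e\ell$ if $e$ is a highway arc, and at most $c_e(\ell+\sigma)$ if $e$ is a bridge. Then $T_H\le T+\lceil b\sigma\rceil$.*

**Proof.** Fix $A$, and let $y$ be optimal in (6). Removing cycles does not lower the objective, so we may assume that $y$ is a sum of flows on simple paths from $X$ to $Z$. Then $\sum_{e\text{ bridge}}y_e\le b|y|$.

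Linear programming duality for (6) gives integral node potentials $\alpha$, equal to $0$ on $X$ and to $T+1$ on $Z$, with the following properties. Put $\ell_e=\max\{0,\alpha_{v'}-\alpha_v-\tau_e\}$ for $e=(v,v')$. Then $H_A(T)=\sum_ec_e\ell_e$, and $y_e=c_e$ whenever $\ell_e>0$.

Decompose the given flow into paths and cycles of the time-expanded network. At least $d(A)$ units travel from $X$ to $Z$. Each of their paths starts at a node copy $(v,k)$ with $k\ge\alpha_v$ and ends at one with $k<\alpha_v$. Waiting preserves the first inequality. So the path enters some arc $e=(v,v')$ at a time $k$ with $\alpha_v\le k<\alpha_{v'}-\tau_e$. These times form an interval of $\ell_e$ steps. Therefore

$$d(A)\le\sum_ec_e\ell_e+\sigma\sum_{e\text{ bridge},\ \ell_e>0}c_e\le H_A(T)+\sigma b|y|\le H_A(T+\lceil b\sigma\rceil).$$

The last step uses the same $y$ in (6) for the larger horizon. Klinz's criterion completes the proof. ∎

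**Theorem 1.** *Consider a mixed network with any number of sources and sinks, and let $\tau,b$ be positive integers. Suppose that every bridge has length at most $\tau$, and that every simple path from a source to a sink contains at most $b$ bridges. Then*

$$T_H-T_B\le T_H-T_W\le\tau\Big(2+\frac{\ln b}\pi\Big).$$

*In particular, this holds with $b=n$.*

**Proof.** For $\tau\le6$, the sum in (3) is at most $2\tau$, and Lemma 1 applies.

Let $\tau\ge7$, and let $x$ attain $T_W$. By Lemma 3, the flow $K*x$ satisfies the hypothesis of Lemma 4 with horizon $T_W+L$ and $\sigma=\tau/(3b)$. Hence

$$T_H-T_W\le L+\Big\lceil\frac\tau3\Big\rceil\le\frac\tau\pi\ln b+\Big(\frac{\ln6}\pi+\frac43\Big)\tau+\frac23.$$

The bracket is less than $1.904$, and $0.096\,\tau>2/3$ for $\tau\ge7$. ∎

## 4. Networks with large loss

We now show that if no short kernel smooths all the bridges, then some network has a large loss. The network is a chain of pairs of parallel arcs, as in the hardness proof of [10].

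Fix $L\ge0$. Let $G_a$ be the polytope of nonnegative sequences supported on $\{0,\dots,L\}$ in which any $a$ consecutive entries sum to at most $a$. These are the inflow patterns allowed on a bridge of length $a$ and reduced capacity 1. For a kernel $K$ of degree at most $L$, put

$$N_a(K)=\max_{g\in G_a}\sum_jg(j)K(j).$$

Taking $g=1$ on $\{0,\dots,L\}$ shows that $N_a(K)\ge1$. Suppose that a finite set $S$ of lengths and a number $0<\eta\le1$ satisfy

$$\max_{a\in S}N_a(K)\ge1+\eta\qquad\text{for every kernel } K \text{ of degree at most } L. \tag{7}$$

By the minimax theorem, the convex hull of the $G_a$, $a\in S$, contains a point whose coordinates $0,\dots,L$ are all at least $1+\eta$. Lowering entries while keeping them nonnegative preserves membership in $G_a$. So there are weights $\gamma_a\ge0$ with $\sum_a\gamma_a=1$, and sequences $g_a\in\gamma_aG_a$, such that

$$\sum_{a\in S}g_a(j)=1+\eta\qquad(j=0,\dots,L). \tag{8}$$

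Let $q$ be a positive integer, and put

$$R=\lfloor2L/\eta\rfloor+1,\qquad d=(1+\eta)(R-L).$$

Since $\eta R>2L\ge(1+\eta)L$, we have $d>R$.

The network consists of $R$ *rounds* in series. Each round consists of one *stage* for each $a\in S$, again in series. The stage of type $a$ has two parallel arcs:

* a *shortcut*, which is a bridge of length $qa$ and capacity $a\gamma_a$;
* a *bypass* of length $q(a+1)$ and capacity $d$, which may be either a highway arc or a bridge.

The task is to send $d$ units from the first node to the last.

**Lemma 5.** *If (7) holds, this instance has at most $|S|(2L/\eta+1)+1$ nodes, and its loss is at least $q(L+1)$.*

**Proof.** There are $|S|R+1$ nodes. Let $D_v$ be the length of the path from the source to $v$ along bypasses, and let $D$ be its value at the sink.

*Original network.* Divide the flow into $R-L$ convoys of size $1+\eta$, numbered from 1. All start at time 0. Convoy $i$ uses only bypasses outside rounds $i,\dots,i+L$. In round $i+j$ it splits into parts of sizes $g_a(j)$, $a\in S$, which is possible by (8). Part $a$ takes the shortcut of type $a$ and the bypasses of the other stages. Every part gains $q$ steps over the bypass route, so the convoy reunites at the end of the round.

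Consider the shortcut of type $a$ in round $r$, with tail $v$. It is entered only at the times $D_v-qj$ with $0\le j\le L$. The amount is $g_a(j)$ if convoy $r-j$ exists, and 0 otherwise. Any $qa$ consecutive time steps cover at most $a$ values of $j$, and these values are consecutive. So the load is at most $a\gamma_a$. The bypass capacities hold because there are only $d$ units in all. Every convoy gains $q(L+1)$ steps, so $T_B\le D-q(L+1)$.

*Reduced network.* Say that flow at node $v$ at time $k$ has *lead* $D_v-k$. The lead is at most 0 at the source. A bypass leaves it unchanged, and a shortcut raises it by $q$. Flow that arrives by time $D-1$ ends with lead at least 1. It must therefore enter some shortcut with one of the $q$ leads $1-q,\dots,0$.

A shortcut of type $a$ has reduced capacity $\gamma_a/q$. So at most $R\sum_a\gamma_a=R<d$ units arrive by time $D-1$, and $T_H\ge D$. ∎

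**Theorem 2.** *Let $S$ be a finite nonempty set of positive integers. The largest loss over all mixed networks with bridge lengths in $S$ is exactly $\delta(S)$. It is attained with one source and one sink.*

**Proof.** The upper bound is Lemma 1. For the lower bound we may assume $\delta(S)\ge1$. Put $L=\delta(S)-1$, and let $K$ be a kernel of degree at most $L$.

Suppose that $N_a(K)=1$. Duality gives finitely many weights $Q(j)\ge0$, one for each window $\{j,\dots,j+a-1\}$ that meets $\{0,\dots,L\}$, such that

$$a\sum_jQ(j)=1,\qquad\sum_{j=k-a+1}^kQ(j)\ge K(k)\quad\text{for all } k\in\mathbb Z.$$

Both sides of the inequality sum to 1 over $k$, so equality holds for every $k$. Thus $\widehat K=[a]\sum_jQ(j)z^j$. Comparing lowest terms shows that no negative power occurs. So $K$ satisfies (2) for this $a$.

Since $L<\delta(S)$, this cannot happen for all $a\in S$. Hence $\max_{a\in S}N_a(K)>1$. This maximum is continuous in $K$, and the kernels of degree at most $L$ form a compact set. So (7) holds for some $\eta>0$. Apply Lemma 5 with $q=1$ and with highway arcs as bypasses. ∎

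A polynomial satisfying (2) vanishes at every $a$-th root of unity other than 1, for each $a\in S$. Counting these roots bounds $\delta(S)$ from below, and gives three consequences.

* For pairwise coprime lengths, $\delta(S)=\sum_{a\in S}(a-1)$, attained by $\prod_a[a]$. The losses of the individual lengths add up.
* For two lengths, $\delta(\{a,a'\})=a+a'-\gcd(a,a')-1$, attained by $[a][a']/[\gcd(a,a')]$. The continuous counterpart of this number appears in [3].
* With $\varphi$ denoting Euler's function, $\delta(\{1,\dots,\tau\})\ge\sum_{a=2}^\tau\varphi(a)\sim3\tau^2/\pi^2$. So no bound of the form $O(\tau)$ holds for all networks.

## 5. Tightness of the logarithmic bound

To control the number of nodes in Lemma 5, we need an explicit $\eta$. For $a\ge2$ and any phase $\theta$, the sequence $g(j)=1+\cos(2\pi j/a+\theta)$, restricted to $\{0,\dots,L\}$, lies in $G_a$. Choosing the best phase gives

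$$N_a(K)\ge1+\big|\widehat K(e^{2\pi i/a})\big|. \tag{9}$$

We use the classical inequalities of Chebyshev and Markov (see [11]). Let $0<s_0<1$, and let $p$ be a real polynomial of degree at most $M$ with $|p|\le\mu$ on $[s_0,1]$. Then

$$|p(0)|\le\mu\,C_M\Big(\frac{1+s_0}{1-s_0}\Big),\qquad|p'|\le\frac{2M^2\mu}{1-s_0}\ \text{ on }[s_0,1]. \tag{10}$$

**Lemma 6.** *Let $\lambda$ be a sufficiently large integer, and let $m=\lambda^6$. For every kernel $K$ of degree at most $\lambda m$, there is an $a\in\{2,\dots,m\}$ with $|\widehat K(e^{2\pi i/a})|\ge e^{-\pi\lambda-14}$.*

**Proof.** The points $2\pi/a$ are closely spaced only near 0, so we first damp the other frequencies. Put $h=\lambda^5$ and $B=([h]/h)^{4\lambda}$. For $0<\psi\le\pi/2$,

$$|B(e^{2i\psi})|\le\min\{1,(h\sin\psi)^{-4\lambda}\}.$$

The product $\widehat KB$ has real coefficients and degree at most $M=(\lambda+4)m$. So there is a real polynomial $p$ of degree at most $M$ with

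$$p(\sin^2\psi)=\big|\widehat K(e^{2i\psi})B(e^{2i\psi})\big|^2,\qquad p(0)=1.$$

Let $s_0=\sin^2(\pi/m)$. Let $\mu$ be the maximum of $p$ on $[s_0,1]$, attained at $\sin^2\psi^*$ with $\pi/m\le\psi^*\le\pi/2$.

Define $\beta>0$ by $\cosh\beta=1/\cos(\pi/m)$. Then $(1+s_0)/(1-s_0)=\cosh2\beta$ and $\beta=\pi/m+O(m^{-3})$. So $M\beta\le\pi\lambda+13$ for large $\lambda$. The first inequality in (10) gives

$$\mu\ge e^{-2M\beta}\ge e^{-2\pi\lambda-26}.$$

If $\sin\psi\ge3/h$, then $p(\sin^2\psi)\le3^{-8\lambda}$, which is less than $\mu$ for large $\lambda$. Hence $\sin\psi^*<3/h$, and so $\psi^*<5/h$.

Put $a=\lfloor\pi/\psi^*\rfloor$. Then $h/2\le a\le m$ and $\pi/(a+1)<\psi^*\le\pi/a$. It follows that

$$0\le\sin^2(\pi/a)-\sin^2\psi^*\le2\pi^2/a^3=O(\lambda^{-15}).$$

Since $M^2=O(\lambda^{14})$, the second inequality in (10) gives $p(\sin^2(\pi/a))\ge\mu(1-O(1/\lambda))\ge\mu/2$. Finally $|B|\le1$ on the unit circle, so

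$$|\widehat K(e^{2\pi i/a})|\ge\sqrt{\mu/2}\ge e^{-\pi\lambda-14}.\qquad∎$$

**Theorem 3.** *Let $n$ be sufficiently large, and let $\tau\ge(\ln n)^7$ be an integer. There is an instance with at most $n$ nodes, one source and one sink, in which every arc is a bridge of length at most $\tau$, and*

$$T_H-T_B\ge\frac\tau\pi\,(\ln n-15\ln\ln n).$$

*The network is a chain of pairs of parallel arcs.*

**Proof.** Put

$$\lambda=\Big\lfloor\frac{\ln n-14\ln\ln n}\pi\Big\rfloor,\qquad m=\lambda^6,\qquad L=\lambda m,\qquad q=\Big\lfloor\frac\tau{m+1}\Big\rfloor.$$

Note that $\tau\ge\lambda^7=L$, so $q\geq1$. By (9) and Lemma 6, condition (7) holds with $S=\{2,\dots,m\}$ and $\eta=e^{-\pi\lambda-14}$. Apply Lemma 5 with bridges as bypasses.

All lengths are at most $q(m+1)\le\tau$. For large $n$, the number of nodes is at most

$$\lambda^6\big(2\lambda^7e^{\pi\lambda+14}+1\big)+1\le\lambda^{14}e^{\pi\lambda}\le n.$$

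The loss is at least

$$qL\ge\lambda\tau-\frac{\lambda\tau}{m+1}-L\ge(\lambda-2)\tau,$$

which exceeds the stated bound for large $n$. ∎

A cruder estimate gives the order of the worst loss with no relation assumed between $n$ and $\tau$.

**Theorem 4.** *For all integers $n,\tau\ge2$, the largest loss over mixed networks with at most $n$ nodes and bridge lengths at most $\tau$ is $\Theta(\tau\min\{\tau,\ln n\})$, with absolute constants. The lower bound holds with one source and one sink, and with every arc a bridge.*

**Proof.** The upper bound follows from Theorem 1, Lemma 1 and (3).

For the lower bound, put $r=\min\{\lfloor\frac15\ln n\rfloor,\lfloor\frac{\tau-1}2\rfloor\}$. If $r=0$, then $\min\{\tau,\ln n\}<5$, and a single bridge with loss $\tau-1$ suffices. Otherwise $r\ge\frac1{10}\min\{\tau,\ln n\}$.

Let $S=\{r+1,\dots,2r\}$ and $L=\lfloor r^2/24\rfloor$. For a kernel $K$ of degree at most $L$, put $f(\xi)=\operatorname{Re}\widehat K(e^{2\pi i\xi})$. Then $f(0)=1$ and $|f^{(r)}|\le(2\pi L)^r$. Lagrange interpolation at the $r$ points $1/a$, $a\in S$, gives

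$$\Big|1-\sum_{a\in S}\kappa_af(1/a)\Big|\le\frac{(2\pi L)^r}{r!}\prod_{a\in S}\frac1a=\frac{(2\pi L)^r}{(2r)!}\le\Big(\frac{\pi e^2}{48}\Big)^r\le\frac12,$$

where $\kappa_a=\prod_{a'\in S\setminus\{a\}}a/(a-a')$. Moreover,

$$\sum_{a\in S}|\kappa_a|\le\sum_{j=0}^{r-1}\frac{(2r)^{r-1}}{j!\,(r-1-j)!}=\frac{(4r)^{r-1}}{(r-1)!}\le e^{4r}.$$

So $|f(1/a)|\ge\frac12e^{-4r}$ for some $a\in S$. By (9), condition (7) holds with $\eta=\frac12e^{-4r}$.

Apply Lemma 5 with bridges as bypasses and with $q=\lfloor\tau/(2r+1)\rfloor\ge\tau/(6r)$. All lengths are at most $\tau$. There are at most $\frac16r^3e^{4r}+r+1\le e^{5r}\le n$ nodes. The loss is at least $q(L+1)\ge\tau r/144$. ∎

## 6. Concluding remarks

### 6.1 Other kinds of capacities

The proofs of Lemma 1 and Theorem 1 never use the equality $w_e=\tau_e$. They remain valid when each arc has its own window length in (1), as in a discrete version of the model of [2]. The set $S$ and the bound $\tau$ then refer to window lengths.

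They also cover arcs with both a highway and a bridge capacity, proposed in Section 5.2 of [10]. The reduced capacity of such an arc is the smaller of the two rates. Dropping the other constraint relaxes the original problem and leaves the reduced network unchanged.

### 6.2 Waiting at nodes

Since $T_W\le T_B\le T_H$, Theorem 1 shows that waiting at intermediate nodes shortens a quickest transshipment by at most $\tau(2+\frac1\pi\ln n)$. The flows in our lower bounds do not wait, so we do not know whether this consequence is tight.

### 6.3 The second-order term

For large $n$ and $\tau\ge(\ln n)^7$, Theorems 1 and 3 determine the worst loss up to an additive $O(\tau\ln\ln n)$. We leave open whether a term of that order is really present.
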